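# Continual Mean Estimation Under User-Level Differential Privacy Without User Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual estimation of a $d$-dimensional sub-Gaussian mean when each user contributes up to $k$ records and the mechanism is not told which records belong together. This is the privacy model of multi-participation matrix factorization, whose squared privacy error at step $t$ is of order $d^2k^2/t^2$. Known methods reduce this to $d^2k/t^2$ by grouping the records by user. We show that, for fixed $\varepsilon$ and up to logarithmic factors, the optimal privacy error without identities is $dk(d+k)/t^2$. Hence, when $k\le d$, every set of $k$ records can be protected at the price of protecting only the actual users. A simple polynomial-time mechanism achieves $dk(d+k\sqrt d)/t^2$. Under the bipartite planted clique conjecture, this is essentially optimal in polynomial time once $t\ge\max\{d,k^2d^{1/4}\}$. Under pure differential privacy, the saving disappears.

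## 1 Introduction

Many systems publish an up-to-date average of the vectors they receive, and one person may be the source of many of those vectors. The system often does not know which ones. Devices in a federated system may limit their own participation without identifying themselves. One person may hold several accounts, and one record may concern several people. Protecting a person then means protecting every set of records that could be theirs.

Under user-level differential privacy (DP), the generic way to protect $k$ records multiplies the noise by $k$. For independent samples a factor $\sqrt k$ suffices (Levy et al., 2021). This saving has since been obtained with few users (Narayanan et al., 2022), for general statistical tasks (Ghazi et al., 2023), for heavy tails (Agarwal et al., 2025; Lowy, 2026), and under continual release (George et al., 2024). All these algorithms take the partition of the records into users as input.

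The Matrix Factorization mechanism under $b$-min-separation (Choquette-Choo et al., 2023) needs no such partition, and it has recently been extended to unbounded streams (Andersson et al., 2026). It protects every sufficiently spread-out set of $k$ positions, but its noise grows linearly in $k$.

The work closest to ours is that of Kalinin, Najar, Roth and Lampert (2026), who analyze both approaches for continual mean estimation. With the prefix-sum factorization, their squared privacy error at step $t$ is $\tilde O(d^2k^2/(\varepsilon t)^2)$. Their withhold–release estimator improves this by a factor $k$, but it buffers the data of each user separately. We ask whether this factor is the price of not knowing the users. In high dimension it turns out not to be.

A $\sqrt k$ law for arbitrary groups is known in the local model (Bun et al., 2019), where errors are far larger to begin with. We are not aware of one for mean estimation at central-model accuracy. Computational barriers caused by privacy were found by Georgiev and Hopkins (2022) and Chen et al. (2026) through a connection to robust estimation. Our reduction is different, and its threshold is related to the hardness of certifying restricted isometries (Wang et al., 2016).

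**Contributions**: Our main contribution is **the minimax rate of continual mean estimation without user identities**, over all mechanisms, for fixed $\varepsilon$ and up to logarithmic factors (Theorems 1 and 3). One mechanism attains it at all steps of an unbounded stream, and its privacy term is smaller than that of every matrix factorization by a factor $\min\{k,d\}$. We give a polynomial-time mechanism that gains a factor $\min\{k,\sqrt d\}$, together with a conditional lower bound that matches it on long streams (Theorems 2 and 4). We also show that pure DP allows no such gain (Theorem 3), and we obtain a distribution-free guarantee for running means (Theorem 5).

## 2 Background

Let $\mathbf X=(\mathbf x_1,\mathbf x_2,\dots)$ be a stream in $\mathbb R^d$. After seeing $\mathbf x_t$, the mechanism releases an estimate $\widehat{\boldsymbol\mu}_t$. For $k\in\mathbb N\cup\{\infty\}$ and $b\in\mathbb N$, let $\Pi_{k,b}$ consist of all sets of at most $k$ positions that are pairwise at least $b$ apart. Two streams are *neighbors* if they agree outside some $\pi\in\Pi_{k,b}$. A mechanism $M$ is $(\varepsilon,\delta)$-DP if
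$$\mathbb P[M(\mathbf X)\in E]\le e^{\varepsilon}\,\mathbb P[M(\mathbf X')\in E]+\delta$$
for all neighbors and all events $E$ determined by finitely many outputs.

The case $b=1$ is privacy for all groups of $k$ records. The "replace with zero" notion is equivalent up to constant factors in $(\varepsilon,\delta)$, since a substitution consists of two such replacements. By step $t$, a user holds at most
$$k_t:=\min\{k,\lceil t/b\rceil\}$$
records. Throughout, $\varepsilon\le1$ and $\delta\le 1/2$, norms are Euclidean, and $\tilde O$ hides powers of $\ln(td/\delta)$.

**Assumption 1.** The $\mathbf x_i$ are i.i.d. with mean $\boldsymbol\mu\in[-1,1]^d$, and $\mathbb E\,e^{\langle \mathbf v,\mathbf x_i-\boldsymbol\mu\rangle}\le e^{\|\mathbf v\|^2/2}$ for all $\mathbf v\in\mathbb R^d$.

This covers Gaussians with covariance at most $\mathbf I$ and all product distributions on $[-1,1]^d$. In particular it covers $P_{\boldsymbol\mu}$, the product distribution on $\{\pm1\}^d$ with mean $\boldsymbol\mu$. We measure the error at step $t$ by
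$$\mathcal R_t:=\sup\ \mathbb E\|\widehat{\boldsymbol\mu}_t-\boldsymbol\mu\|^2,$$
where the supremum is over the distributions in Assumption 1. Estimates are always projected onto $[-1,1]^d$, so $\mathcal R_t\le4d$.

**Lemma 1** (Dwork and Roth, 2014). *Let $\varepsilon,\delta\in(0,1)$ and $\sigma_{\varepsilon,\delta}=\sqrt{2\ln(1.25/\delta)}/\varepsilon$. Adding $\mathcal N(0,\sigma_{\varepsilon,\delta}^2\Delta^2\mathbf I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.*

The Matrix Factorization mechanism writes the running-mean matrix as $\mathbf A=\mathbf B\mathbf C$ and releases $\mathbf A\mathbf X+\mathbf B\mathbf Z$. For rows of norm at most $\xi$, the entries of $\mathbf Z$ are Gaussian with standard deviation $\sigma_{\varepsilon,\delta}\,\xi\,\mathrm{sens}_{k,b}(\mathbf C)$. Let $\mathbf b_t$ be row $t$ of $\mathbf B$, and take $\pi\in\Pi_{k,b}$ with $k_t$ elements, all in $[t]$. Then
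$$\|\mathbf b_t\|\cdot\mathrm{sens}_{k,b}(\mathbf C)\ \ge\ \langle\mathbf b_t,\mathbf C\mathbf 1_\pi\rangle=k_t/t. \tag{1}$$
For data in $\{\pm1\}^d$ we have $\xi=\sqrt d$, so every factorization has squared error at least $\sigma^2_{\varepsilon,\delta}\,d^2k_t^2/t^2$.

## 3 Private Mean Estimation Without User Identities

Table 1 compares our results with the two existing approaches. Algorithms and proofs are deferred to the appendix.

*Table 1: The privacy term of the squared error at step $t$, for fixed $\varepsilon$ and up to logarithmic factors. The last column is the number of users $t/k_t$ at which this term equals the sampling error $d/t$.*

| Mechanism | Uses identities | Privacy term | Users |
|---|---|---|---|
| Any matrix factorization, by (1) | no | $\gtrsim d^2k_t^2/t^2$ | $k_td$ |
| Withhold–release (Kalinin et al., 2026) | yes | $d^2k_t/t^2$ | $d$ |
| **Optimal** (Theorems 1, 3) | no | $dk_t(d+k_t)/t^2$ | $d+k_t$ |
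| **Polynomial time** (Theorems 2, 4) | no | $dk_t(d+k_t\sqrt d)/t^2$ | $d+k_t\sqrt d$ |
| **Any pure DP mechanism** (Theorem 3) | no | $\gtrsim d^2k_t^2/t^2$ | $k_td$ |

Both of our estimators work on epochs of doubling length. In the next two subsections we therefore describe them on a batch of $m$ rows, any $k$ of which may change.

### 3.1 The Optimal Estimator

With high probability, all sums of $h$ centered samples have norm $O(\sqrt{hd}+h\sqrt{\ln m})$. Thus the union bound over all possible users is nearly free when $h\le d$. The difficulty is that privacy must also hold on atypical inputs, and there is no per-user sum that could be clipped.

We extend the mean from typical datasets to their neighborhood. Let $\mathcal G\subseteq\mathbb R^{m\times d}$ be nonempty, and write $\bar{\mathbf z}$ for the mean of the rows of $\mathbf Z$.

**Definition 1** (Averaged center). For an integer $r\ge 0$, let
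$$\mathcal K_r(\mathbf X):=\{\bar{\mathbf z}:\ \mathbf Z\in\mathcal G\text{ differs from }\mathbf X\text{ in at most }rk\text{ rows}\}.$$
Let $r_0(\mathbf X)$ be the least $r$ for which this set is nonempty, and let $\mathbf c_r(\mathbf X)$ be the center of its smallest enclosing ball. For an integer $\kappa\ge1$ and $r_0(\mathbf X)\le\kappa$, put
$$F(\mathbf X):=\frac1\kappa\sum_{r=\kappa+1}^{2\kappa}\mathbf c_r(\mathbf X).$$

**Lemma 2.** *Suppose that any two members of $\mathcal G$ differing in at most $(4\kappa+2)k$ rows have means within distance $W$. Then $\|F(\mathbf X)-\bar{\mathbf x}\|\le W$ on $\mathcal G$. If $\mathbf X,\mathbf X'$ lie in the domain of $F$ and differ in at most $k$ rows, then $\|F(\mathbf X)-F(\mathbf X')\|\le3W/\sqrt\kappa$.*

Centers of enclosing balls are a classical tool for extending maps into Hilbert space (Benyamini and Lindenstrauss, 2000). Averaging over a nested family to gain stability appears in Brown et al. (2023). Combining Lemma 2 with propose-test-release (Dwork and Lei, 2009) gives Algorithm 1.

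**Theorem 1** (Upper Bound). *For all $k$, $b$ and $\delta>0$, there is an $(\varepsilon,\delta)$-DP mechanism on unbounded streams such that, for every $t$,*
$$\mathcal R_t=O\Big(\frac dt\Big)+\tilde O\Big(\frac{d\,k_t\,(d+k_t/\varepsilon)}{\varepsilon^2t^2}\Big).$$

No diversity condition is needed. The mechanism is not computationally efficient.

### 3.2 A Polynomial-Time Estimator

An efficient estimator cannot examine all subsets, but it can examine all pairs.

**Definition 2** (Pairwise cancellation). Fix $\tau\ge0$ and process $\mathbf u_1,\mathbf u_2,\dots$ in order, starting with an empty *pool* of indices. If the pool contains some $j$ with $\langle\mathbf u_j,\mathbf u_t\rangle>\tau$, remove the smallest such $j$ and discard $t$. Otherwise add $t$ to the pool. Let $Q_t$ be the pool after step $t$.

**Lemma 3.** *Suppose that $\|\mathbf u_i\|\le\xi$ for all $i$.*

1. *Every $S\subseteq Q_t$ satisfies $\|\sum_{i\in S}\mathbf u_i\|^2\le|S|\xi^2+|S|^2\tau$.*
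2. *Skipping the steps in a set $\pi$ changes each $Q_t$ by at most $|\pi|$ indices.*
3. *Replacing any $k$ vectors changes $\sum_{i\in Q_t}\mathbf u_i$ by at most $\sqrt{8(k\xi^2+k^2\tau)}$.*

The procedure builds a greedy matching, and part 2 is the alternating-path property familiar from online matching (Karp et al., 1990). Filtering by a pairwise predicate also underlies FriendlyCore (Tsfadia et al., 2022), which keeps points that are close together. Here we keep points that are not aligned.

For centered samples we can take $\xi^2=\tilde O(d)$ and $\tau=\tilde O(\sqrt d)$, and then nothing cancels with high probability. Algorithm 2 finds the center by repeated refinement, as in Biswas et al. (2020).

**Theorem 2** (Polynomial-Time Upper Bound). *For all $k$, $b$ and $\delta>0$, there is a polynomial-time $(\varepsilon,\delta)$-DP mechanism on unbounded streams such that*
$$\mathcal R_t=\tilde O\Big(\frac dt+\frac{d\,k_t\,(d+k_t\sqrt d)}{\varepsilon^2t^2}\Big)$$
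*whenever $t/k_t\ge C\varepsilon^{-1}\sqrt d\,\ln^C(2td/\delta)$, where $C$ is an absolute constant.*

The requirement on $t/k_t$ plays the role of the diversity condition in withhold–release. For $k_t\le\sqrt d$, the bound matches that estimator up to logarithmic factors, including its dependence on $\varepsilon$.

### 3.3 Lower Bounds

The following bounds hold already for the distributions $P_{\boldsymbol\mu}$, and for mechanisms that release only $\widehat{\boldsymbol\mu}_t$.

**Theorem 3** (Lower Bound). *Every $(\varepsilon,\delta)$-DP mechanism with $\delta\le\varepsilon/(500t)$ satisfies*
$$\mathcal R_t=\Omega\Big(\min\Big\{d,\ \frac dt+\frac{d\,k_t\,(d+k_t)}{\varepsilon^2t^2}\Big\}\Big).$$
*If $\delta=0$ and $d\ge48\ln(4t)$, then $\mathcal R_t=\Omega\big(\min\{d,\ d^2k_t^2/(\varepsilon t)^2\}\big)$.*

The proof adapts fingerprinting (Dwork et al., 2015), the private Assouad method (Acharya et al., 2021) and packing (Hardt and Talwar, 2010) to min-separation. Up to logarithmic factors, Theorems 1 and 3 match for fixed $\varepsilon$, and they match for every $\varepsilon$ when $k_t\le\varepsilon d$. Otherwise they differ by at most a factor $1/\varepsilon$.

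The gap between Theorems 1 and 2 is explained by the following hypothesis.

**Assumption 2** (Bipartite planted clique; Brennan and Bresler, 2020, Conjecture 2.3). Let $N$ and $d$ be polynomially related, $K=o(\sqrt N)$ and $s=o(\sqrt d)$. No randomized polynomial-time test distinguishes the following with error probability $o(1)$: a uniform matrix in $\{\pm1\}^{N\times d}$, and such a matrix in which a uniformly random $K\times s$ submatrix has been set to $+1$.

**Theorem 4** (Computational Lower Bound). *Suppose that Assumption 2 holds, and fix $\varepsilon$ and $\gamma>0$. Let $t,k,b,\delta$ be efficiently computable functions of $d$ with $d\le t\le d^{O(1)}$ and $\delta\le t^{-2}$. No polynomial-time $(\varepsilon,\delta)$-DP mechanism satisfies, for all large $d$,*
$$\mathcal R_t\le d^{-\gamma}\min\Big\{\frac{d^{3/2}k_t^2}{t^2},\ \frac{d^{5/4}}{t}\Big\}.$$

For $t\ge k_t^2d^{1/4}$ the minimum is its first term, so Theorems 3 and 4 together match Theorem 2 up to arbitrarily small powers of $d$. For smaller $t$, they still exclude the non-private rate. For example, when $k_t=d$ and $t=d^{9/4}$, the optimal error is $O(d/t)$, while polynomial time loses a factor of nearly $d^{1/4}$.

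The reduction uses a conflict between accuracy and privacy. Accuracy forces a symmetrized version of the mechanism to have a linear component that is at least a constant multiple of the sample mean. Privacy forbids the output from following the planted rows, so the nonlinear component has to cancel them. Averaging the nonlinear component over subsamples makes it very small on uniform data, while its response to the planted rows remains and can be detected.

## 4 Distributional Assumptions

Kalinin et al. (2026) allow arbitrary dependence between the coordinates of a sample, whereas Assumption 1 does not. Some restriction is necessary. Let $b=1$, and suppose that a mechanism has squared error $\alpha^2$ for all distributions on $\{\pm1\}^d$. Draw $B=\lceil2t/k\rceil$ points from $P_{\boldsymbol\mu}$, and run the mechanism on $t$ uniform draws from these points. A given point is drawn more than $k$ times with probability at most $e^{-k/6}$. We obtain an item-level $(\varepsilon,\delta+e^{-k/6})$-DP estimator from $B$ samples with error at most $2\alpha^2+2d/B$. If $\delta+e^{-k/6}\le\varepsilon/(500B)$ and $\sqrt d\le B\le cd$ for a small constant $c$, then Theorem 3 forces $\alpha^2=\Omega(d^2k^2/t^2)$.

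Independence between records, on the other hand, can be replaced by a geometric condition on the stream.

**Theorem 5** (Running Means). *Fix a horizon $n$, $\tau\ge0$ and $\delta>0$. There is a polynomial-time mechanism that is $(\varepsilon,\delta)$-DP on all streams and has the following guarantee. If $\|\mathbf x_i\|\le1$ and $\langle\mathbf x_i,\mathbf x_j\rangle\le\tau$ for all $i\ne j$, then with probability at least $1-\delta$, for all $t\le n$,*
$$\Big\|\widehat{\boldsymbol\mu}_t-\frac1t\sum_{i\le t}\mathbf x_i\Big\|^2\le\frac{d\,k_n(1+k_n\tau)}{\varepsilon^3t^2}\cdot\mathrm{polylog}(n/\delta).$$

By (1), every factorization has squared error at least $\sigma_{\varepsilon,\delta}^2\,dk_n^2/n^2$ at step $n$ on the same streams. Our mechanism feeds the pool of Definition 2 into the Binary Tree mechanism (Dwork et al., 2010; Chan et al., 2011). Controlling a tree's sensitivity through the number of changes of state is an idea from Jain et al. (2023).

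## 5 Conclusion and Future Directions

We determined how much user identities are worth in continual mean estimation under approximate DP. For fixed $\varepsilon$, they do not improve the minimax rate as long as a user holds at most $d$ records. For polynomial-time mechanisms, under Assumption 2, the threshold is $\sqrt d$.

Two gaps remain. One is the factor $1/\varepsilon$ between Theorems 1 and 3 when $k_t>\varepsilon d$. The other is the exact polynomial-time rate for $t<k_t^2d^{1/4}$. We have also not optimized constants or logarithmic factors, which would be necessary before applying pairwise cancellation to gradients in private training.

## A The Full Algorithms

Both algorithms take a batch $\mathbf X\in\mathbb R^{m\times d}$, a group size $k$, and $\varepsilon,\delta\in(0,1)$.

**Algorithm 1: Averaged-center estimator**

1. Set $\kappa=\lceil\frac4\varepsilon\ln\frac m\delta\rceil$ and $h=(4\kappa+2)k$. If $2h>m$, return $\mathbf 0$.
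2. Set $\omega^2=h\,(2d+4(h+1)\ln m)$ and $W=4\omega/m$.
3. Let $\mathcal G$ be the set of $\mathbf Z$ such that $\|\sum_{i\in S}\mathbf z_i-\sum_{i\in S'}\mathbf z_i\|\le2\omega$ for all $S,S'\subseteq[m]$ of size $h$.
4. If $r_0(\mathbf X)>\kappa$ or $r_0(\mathbf X)+\mathrm{Lap}(2/\varepsilon)>\kappa/2$, return $\mathbf 0$.
5. Return the projection of $F(\mathbf X)+\mathcal N(0,\,9\sigma^2_{\varepsilon/2,\delta}W^2\kappa^{-1}\mathbf I)$ onto $[-1,1]^d$.

**Algorithm 2: Pairwise-cancellation estimator**

1. Set $J=\lceil\log_2(2m)\rceil$, $m_0=\lfloor m/J\rfloor$, $L=\ln(5m^3)$, $D=2d+4L$ and $\sigma=\sigma_{\varepsilon/J,\delta/J}$. If $m_0<12\sigma k\sqrt D$, return $\mathbf 0$.
2. Set $\mathbf c=\mathbf 0$, $r^2=d$ and
$$\Lambda=\frac{2D}{m_0}+\frac{2D\sigma^2\,(16kD+24k^2\sqrt{DL})}{m_0^2}.$$
3. Repeat $J$ times, each time on $m_0$ fresh rows:
   - Set $\xi^2=2D+2r^2$, $\tau=3\sqrt{DL}+2r^2$ and $\Delta^2=8(k\xi^2+k^2\tau)$.
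   - Let $\mathbf u_i$ be $\mathbf x_i-\mathbf c$ clipped to norm $\xi$, and let $Q$ be the final pool of Definition 2.
   - Update $\mathbf c\leftarrow\mathbf c+\frac1{m_0}\big(\sum_{i\in Q}\mathbf u_i+\mathcal N(0,\sigma^2\Delta^2\mathbf I)\big)$ and $r^2\leftarrow\Lambda+r^2/2$.
4. Return the projection of $\mathbf c$ onto $[-1,1]^d$.

**Continual release.** For $j\ge0$, epoch $j$ consists of the $m=2^j$ steps $2^j,\dots,2^{j+1}-1$. When it ends, we run the batch algorithm on its rows with group size $k_m$ and budget $(\varepsilon,\delta)/(2(j+1)^2)$. We release the result until the next epoch ends.

A set in $\Pi_{k,b}$ meets the epoch in at most $k_m$ positions, and the budgets sum to less than $(\varepsilon,\delta)$. At step $t$, the epoch in use has $t/4<m\le t$, and hence $k_m\le k_t$. It therefore suffices to prove Theorems 1 and 2 for one batch, with $(m,k)$ in place of $(t,k_t)$.

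## B Key Relationships

The proofs rely on four standard facts.

**Proposition 1.** *Suppose that $\mathbb Ee^{\langle\mathbf v,\mathbf z\rangle}\le e^{\|\mathbf v\|^2/2}$ for all $\mathbf v$. Then $\mathbb E\|\mathbf z\|^2\le d$. For $L>0$, each of the events $\|\mathbf z\|^2>2d+4L$ and $\langle\mathbf v,\mathbf z\rangle>\|\mathbf v\|\sqrt{2L}$ has probability at most $e^{-L}$. The hypothesis also holds for $h^{-1/2}$ times a sum of $h$ independent such vectors.*

The norm tail follows from Markov's inequality and $\mathbb Ee^{\|\mathbf z\|^2/4}=\mathbb Ee^{\langle\mathbf g,\mathbf z\rangle/\sqrt2}\le2^{d/2}$, where $\mathbf g$ is an independent standard Gaussian.

**Proposition 2** (Group privacy). *Let $M$ be $(\varepsilon,\delta)$-DP, let $\mathbf X,\mathbf X'$ be joined by $g$ neighboring steps, and let $0\le\phi\le B$. Then*
$$\mathbb E\phi(M(\mathbf X))\le e^{g\varepsilon}\big(\mathbb E\phi(M(\mathbf X'))+g\delta B\big).$$

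**Proposition 3** (Hoeffding, 1948). *Let $f$ be a symmetric, mean-zero, square-integrable vector function of $t$ i.i.d. arguments, and let $\psi(\mathbf y)=\mathbb E[f\mid\mathbf y_1=\mathbf y]$. Let $\mathbf U$ be the average of $f$ over all $t$-subsets of $N\ge t$ i.i.d. points. Then*
$$\mathbb E\Big\|\mathbf U-\frac tN\sum_{i\le N}\psi(\mathbf y_i)\Big\|^2\le\frac{t^2}{N^2}\,\mathbb E\|f\|^2 .$$

Indeed, the subtracted sum is the first-order term of the orthogonal decomposition of $\mathbf U$. Passing from $f$ to $\mathbf U$ multiplies the second moment of the term of order $j$ by $\binom tj/\binom Nj\le(t/N)^j$.

**Proposition 4** (AboveThreshold; Dwork and Roth, 2014, Section 3.6). *Given $n$ queries of sensitivity $\Delta$, there is an $\varepsilon$-DP procedure that compares them in turn with a threshold and halts at the first one found to exceed it. With probability at least $1-\beta$, every comparison is correct up to an additive $8\Delta\ln(2n/\beta)/\varepsilon$.*

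## C Proofs

### C.1 Upper Bounds

**Proof of Lemma 2.** Let $A$ be a bounded nonempty set whose smallest enclosing ball has center $\mathbf c_A$ and radius $R_A$. The function $\mathbf c\mapsto\sup_{\mathbf a\in A}\|\mathbf c-\mathbf a\|^2$ is $\|\mathbf c\|^2$ plus a convex function, and it is minimized at $\mathbf c_A$. It is therefore at least $R_A^2+\|\mathbf c-\mathbf c_A\|^2$. Evaluating it at $\mathbf c_B$ for a bounded $B\supseteq A$ gives
$$\|\mathbf c_B-\mathbf c_A\|^2\le R_B^2-R_A^2. \tag{2}$$

For $\kappa\le r\le2\kappa+1$, the set $\mathcal K_r(\mathbf X)$ is nonempty and has diameter at most $W$. Its radius $R_r$ is thus at most $W$. If $\mathbf X\in\mathcal G$, each of these sets contains $\bar{\mathbf x}$, which proves the first claim.

For $\kappa<r\le2\kappa$, both $\mathcal K_r(\mathbf X)$ and $\mathcal K_r(\mathbf X')$ contain $\mathcal K_{r-1}(\mathbf X)$ and are contained in $\mathcal K_{r+1}(\mathbf X)$. By (2), both of their centers lie within $(R_{r+1}^2-R_{r-1}^2)^{1/2}$ of $\mathbf c_{r-1}(\mathbf X)$. Cauchy–Schwarz and telescoping give
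$$\|F(\mathbf X)-F(\mathbf X')\|\le\frac2\kappa\sum_{r=\kappa+1}^{2\kappa}\sqrt{R_{r+1}^2-R_{r-1}^2}\le\frac2\kappa\sqrt{2\kappa W^2}\le\frac{3W}{\sqrt\kappa}.\qquad\square$$

**Proof of Theorem 1.** If $2h>m$, Algorithm 1 ignores the data, and its error is at most $d\le4dh^2/m^2=\tilde O(dk^2/(\varepsilon m)^2)$. So assume $2h\le m$.

Suppose that $\mathbf Z,\mathbf Z'\in\mathcal G$ agree outside a set $H$ of size $h$. Choose a set $S$ of size $h$ disjoint from $H$. The sums of $\mathbf Z$ and of $\mathbf Z'$ over $H$ are both within $2\omega$ of their common sum over $S$. Hence $\|\bar{\mathbf z}-\bar{\mathbf z}'\|\le4\omega/m=W$, and Lemma 2 applies. The maps $r_0$ and $F$ are semialgebraic and thus measurable.

*Privacy.* The function $r_0$ has sensitivity one. If two neighbors both have $r_0\le\kappa$, the output is a post-processing of an $\varepsilon/2$-DP Laplace mechanism and an $(\varepsilon/2,\delta)$-DP Gaussian mechanism. Otherwise both have $r_0\ge\kappa$. Each then returns $\mathbf 0$ except with probability $\frac12e^{-\varepsilon\kappa/4}\le\delta$, so the two output laws are within total variation distance $\delta$.

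*Accuracy.* Apply Proposition 1 with $L=(h+1)\ln m$ to each of the at most $m^h$ sets of size $h$. With probability at least $1-1/m$, all the centered sums have norm at most $\omega$, and then $\mathbf X\in\mathcal G$. In that case the test in step 4 fails with probability at most $1/m$. Therefore
$$\mathbb E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\frac{8d}m+3\Big(\frac dm+W^2+\frac{9d\,\sigma^2_{\varepsilon/2,\delta}W^2}{\kappa}\Big).$$
Substituting $W^2=O\big(\kappa k(d+\kappa k\ln m)/m^2\big)$ and $\kappa=\tilde O(1/\varepsilon)$ gives the claim. $\square$

**Proof of Lemma 3.** Any two vectors in a pool have inner product at most $\tau$, which gives part 1.

For part 2, it suffices to skip one step and iterate. The two runs agree before that step. Just after it, their pools are $Q$ and $Q\cup\{j\}$ in some order, for some $j\notin Q$. We show that each later step $t$ preserves this relation. If the run with the larger pool does not remove $j$, both runs take the same action. If it does remove $j$, its pool becomes $Q$, and the other pool becomes $Q\cup\{t\}$ or $Q\setminus\{j'\}$ for some $j'$.

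For part 3, compare each of the two runs with the run that skips the $k$ replaced steps. By part 2, the difference of the sums is a sum over $a$ members of one pool minus a sum over $a'$ members of the other, with $a+a'\le k$. By part 1, its norm is at most $\sqrt{2(k\xi^2+k^2\tau)}$. The triangle inequality completes the proof. $\square$

**Proof of Theorem 2.** In Algorithm 2, the parameters $r,\xi,\tau$ do not depend on the data. Given the previous center, each round is $(\varepsilon/J,\delta/J)$-DP by Lemmas 1 and 3. Privacy follows by composition. The batch requires $O(m^2d)$ arithmetic operations.

The condition of the theorem ensures that $m_0\ge12\sigma k\sqrt D$. We show that the invariant $\|\mathbf c-\boldsymbol\mu\|\le r$, which holds initially, is preserved with high probability. The vectors $\mathbf z_i=\mathbf x_i-\boldsymbol\mu$ of the current round are independent of $\mathbf c$. Write the noise as $\sigma\Delta\mathbf g$. By Proposition 1, except with probability $5m_0^2e^{-L}$, we have for all $i\ne j$
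$$\|\mathbf z_i\|^2\le D,\quad\langle\mathbf z_i,\mathbf z_j\rangle\le\sqrt{2DL},\quad\langle\mathbf z_i,\boldsymbol\mu-\mathbf c\rangle\le r\sqrt{2L},\quad\|\bar{\mathbf z}\|^2\le\frac D{m_0},\quad\|\mathbf g\|^2\le D .$$
On this event $\|\mathbf x_i-\mathbf c\|\le\xi$. Using $4L\le D$, we also get
$$\langle\mathbf x_i-\mathbf c,\mathbf x_j-\mathbf c\rangle\le\sqrt{2DL}+2r\sqrt{2L}+r^2\le\sqrt{2DL}+2L+2r^2\le\tau .$$
So nothing is clipped or cancelled, and the new center is $\boldsymbol\mu+\bar{\mathbf z}+\sigma\Delta\mathbf g/m_0$. Since $\Delta^2\le16kD+24k^2\sqrt{DL}+32k^2r^2$, its squared error is at most
$$\frac{2D}{m_0}+\frac{2D\sigma^2\Delta^2}{m_0^2}\le\Lambda+\frac{64D\sigma^2k^2}{m_0^2}\,r^2\le\Lambda+\frac{r^2}2 .$$
The total failure probability is at most $5m^2e^{-L}=1/m$, and after $J$ rounds $r^2\le2\Lambda+d/m$. The error is thus at most $2\Lambda+5d/m$, which is the stated bound. $\square$

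**Proof of Theorem 5.** Write $k=k_n$. Clip the inputs to norm one and run Definition 2. Let $\mathbf s_t$ be the sum of the vectors in $Q_t$. Let $N_t=t-|Q_t|$, which is twice the number of cancellations so far and has sensitivity $2k$ by Lemma 3.

Put $\theta=32k\ln(4n/\delta)/\varepsilon$. Run Proposition 4 on $N_1,\dots,N_n$ with budget $\varepsilon/2$ and threshold $2\theta$. Let $T$ be the halting time, with $T=n+1$ if there is none. With probability at least $1-\delta/2$, all comparisons are correct up to $\theta$, and then $N_{T-1}\le3\theta$.

For each dyadic interval $(u,t]$ with $t<T$, release $\mathbf s_t-\mathbf s_u$ with Gaussian noise. Estimate the running mean by adding the at most $\log_2(2n)$ released intervals that make up $(0,t]$ and dividing by $t$. From time $T$ on, output $\mathbf 0$.

*Sensitivity.* Fix streams $\mathbf X,\mathbf X'$ that agree outside $\pi$, and a value $T$ with $N_{T-1}(\mathbf X)\le3\theta$. Let $Q_t^0$ be the pools of the run that skips $\pi$. By Lemma 3, each of the three runs has $O(\theta)$ cancellations before $T$. Call a step *active* if it lies in $\pi$, or if it causes a cancellation in the run on $\mathbf X$ or in the skipping run. There are $O(\theta)$ active steps before $T$.

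The vector $\mathbf w_t=\mathbf 1_{Q_t}-\mathbf 1_{Q^0_t}$ has at most $k$ nonzero entries. It changes only at active steps, and then in at most two entries. Suppose that $(u,t]$ contains $a$ active steps, and restrict $\mathbf w_t$ and $\mathbf w_u$ to the at most $2a$ entries where they differ. Their positive and negative parts form four sets of size at most $\min\{2a,k\}$, each contained in one pool. By Lemma 3, the two runs' values for this interval differ by at most $4\sqrt{2a(1+k\tau)}$.

Summing squares over all dyadic intervals, and arguing in the same way for $\mathbf X'$, bounds the squared sensitivity by $\Delta^2=O(\theta(1+k\tau)\ln(2n))$. We use noise of variance $\sigma^2_{\varepsilon/2,\delta/2}\Delta^2$.

*Privacy and accuracy.* The time $T$ is $\varepsilon/2$-DP. Conditioned on any value of $T$ with $N_{T-1}(\mathbf X)\le3\theta$, the releases under $\mathbf X$ and $\mathbf X'$ are $(\varepsilon/2,\delta/2)$-indistinguishable. The other values have probability at most $\delta/2$ under $\mathbf X$. Summing over $T$ proves $(\varepsilon,\delta)$-DP.

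On the streams of the theorem, $N_t=0$ for all $t$, so $T=n+1$ with probability at least $1-\delta/2$. The error at step $t$ is then Gaussian, with variance at most $\sigma^2_{\varepsilon/2,\delta/2}\Delta^2\log_2(2n)/t^2$ per coordinate. Proposition 1 and a union bound over $t$ complete the proof. $\square$

### C.2 Statistical Lower Bounds

Fix $t$, and let $M$ be the map from the first $t$ rows to $\widehat{\boldsymbol\mu}_t\in[-1,1]^d$. Cut $[t]$ into consecutive *blocks* of length $\ell=\lfloor2t/k_t\rfloor$, where the last block may be shorter.

**Lemma 4.** *A subset of $[t]$ with at most $r$ points in each block can be partitioned into at most $2r$ members of $\Pi_{k,b}$.*

**Proof.** Since $\ell\ge t/k_t$, there are at most $k_t$ blocks. If $b>t$, there is only one. If $b\le t$, then $k_t\le2t/b$, and so $\ell\ge b$. Hence a set with at most one point in each odd block and none in the even blocks belongs to $\Pi_{k,b}$. The same holds with the parities exchanged. $\square$

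**Lemma 5** (Symmetrization). *Suppose that $M$ is $(\varepsilon,\delta)$-DP and has squared error at most $\alpha^2\le d/200$ under every $P_{\boldsymbol\mu}$. Then there is an $(\varepsilon,\delta)$-DP mechanism $\widetilde M:\{\pm1\}^{t\times d}\to[-2,2]^d$, efficiently computable with one call to $M$, such that for uniform $\mathbf Y$:*

1. *$\mathbb E\langle\widetilde M(\mathbf Y),\mathbf v\rangle^2\le\alpha^2/d$ for every unit vector $\mathbf v$;*
2. *$\mathbb E[\widetilde M(\mathbf Y)\mid\mathbf y_i]=a_i\mathbf y_i$ for scalars $a_i$ with $a:=\sum_ia_i\ge1/8$.*

**Proof.** Draw a uniform signed permutation matrix $\mathbf O$. Draw $\boldsymbol\mu$ with independent coordinates of density $3\mu^2$ on $[0,1]$. Independently for all $i,j$, set $x_{ij}=1$ with probability $\mu_j$, and $x_{ij}=(\mathbf O\mathbf y_i)_j$ otherwise. Output
$$\widetilde M(\mathbf Y)=\mathbf O^\top(M(\mathbf X)-\boldsymbol\mu).$$
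Given this randomness, row $i$ of $\mathbf X$ depends only on row $i$ of $\mathbf Y$, so privacy is preserved. For uniform $\mathbf Y$ and fixed $\boldsymbol\mu$, the rows of $\mathbf X$ are i.i.d. from $P_{\boldsymbol\mu}$. Hence $\mathbb E\|\widetilde M\|^2\le\alpha^2$.

Applying a signed permutation to all input rows applies it, in distribution, to the output. The second-moment matrix of $\widetilde M(\mathbf Y)$ therefore commutes with all signed permutations. It is thus a multiple of $\mathbf I$, which gives part 1. The function $\psi_i(\mathbf y)=\mathbb E[\widetilde M\mid\mathbf y_i=\mathbf y]$ also commutes with signed permutations. Permutations force $\psi_i(\mathbf 1)=a_i\mathbf 1$, and sign changes then give $\psi_i(\mathbf y)=a_i\mathbf y$.

It remains to bound $a$. By Bayes' rule,
$$\mathbb E[(\mathbf O\mathbf y_i)_j\mid\mathbf X,\boldsymbol\mu]=\frac{x_{ij}-\mu_j}{1+\mu_j}=(1-\mu_j)\,\frac{\partial}{\partial\mu_j}\ln P_{\boldsymbol\mu}(\mathbf x_i).$$
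Let $g(\boldsymbol\mu)=\mathbb E[M(\mathbf X)\mid\boldsymbol\mu]$, which is a polynomial map. Then
$$ad=\sum_i\mathbb E\langle\widetilde M,\mathbf y_i\rangle=\sum_j\mathbb E\big[(1-\mu_j)\,\partial_jg_j\big]=\frac d4-\sum_j\mathbb E\Big[\Big(\frac2{\mu_j}-3\Big)(g_j-\mu_j)\Big].$$
The last step uses $\mathbb E(1-\mu_j)=1/4$ and integration by parts, noting that $3\mu^2(1-\mu)$ vanishes at $0$ and $1$. Since $\mathbb E(2/\mu_j-3)^2=3$, Cauchy–Schwarz gives $ad\ge d/4-\alpha\sqrt{3d}\ge d/8$. $\square$

**Proof of Theorem 3.** Let $\alpha^2$ be the largest squared error of $M$ over the distributions $P_{\boldsymbol\mu}$. We may assume that $\alpha^2\le d/200$, and we treat the terms separately.

*The term $d/t$.* By Lemma 5, $d/8\le\mathbb E\langle\widetilde M,\sum_i\mathbf y_i\rangle\le\alpha\sqrt{td}$.

*The term $d^2k_t/(\varepsilon t)^2$.* Use Lemma 4 to partition $[t]$ into at most $2\ell$ sets $\pi\in\Pi_{k,b}$. Put $T_\pi=\langle\widetilde M(\mathbf Y),\sum_{i\in\pi}\mathbf y_i\rangle$. Define $T'_\pi$ in the same way, except that the rows in $\pi$ are redrawn in the input to $\widetilde M$. Both variables are bounded by $2d|\pi|$ in absolute value. By independence, $\mathbb ET'_\pi=0$ and $\mathbb E|T'_\pi|\le\alpha\sqrt{|\pi|}$.

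Applying Proposition 2 to the positive and negative parts gives $\mathbb ET_\pi\le2\varepsilon\alpha\sqrt{|\pi|}+8\delta d|\pi|$. We sum over $\pi$ and use $\sum_\pi\sqrt{|\pi|}\le\sqrt{2\ell t}\le2t/\sqrt{k_t}$ to obtain
$$\frac d8\le\frac{4\varepsilon\alpha t}{\sqrt{k_t}}+8\delta dt .$$
Since $8\delta t\le1/16$, we get $\alpha\ge d\sqrt{k_t}/(64\varepsilon t)$.

*The term $dk_t^2/(\varepsilon t)^2$.* We first construct a coupling that changes at most one position per block. Let $B$ be binomial with $\ell'\le\ell$ trials, and let $\frac12\le p\le p'\le\frac34$ with $p'-p\le1/(8\ell)$. For a success probability $u\in[p,p']$,
$$\frac{d}{du}\mathbb P_u[B\ge j+1]=\frac{\ell'-j}{1-u}\,\mathbb P_u[B=j]\le4\ell\Big(\frac up\Big)^{\ell}\,\mathbb P_p[B=j]\le8\ell\,\mathbb P_p[B=j].$$
Integration gives $\mathbb P_p[B\ge j+1]\le\mathbb P_{p'}[B\ge j+1]\le\mathbb P_p[B\ge j]$. Under the quantile coupling, the two counts therefore differ by zero or one. Placing the successes along a common random ordering of the block couples the two i.i.d. sequences so that they differ in at most one position.

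Let $q=\lceil1/\varepsilon\rceil$ and $\lambda=\min\{1/2,\ q/(4\ell)\}$. Suppose that $\boldsymbol\mu,\boldsymbol\mu'\in\{0,\lambda\}^d$ differ in one coordinate. Applying the coupling $q$ times to that coordinate, in every block, joins samples from $P_{\boldsymbol\mu}$ and $P_{\boldsymbol\mu'}$ by at most $2q\le4/\varepsilon$ neighboring steps. By Proposition 2, the two error probabilities of any test based on $M$ sum to at least $e^{-4}-4\delta/\varepsilon\ge1/100$.

Apply this to the test that compares a coordinate of $M$ with $\lambda/2$. Averaging over $\boldsymbol\mu\in\{0,\lambda\}^d$ gives $\alpha^2\ge d\lambda^2/800$, where $\lambda\ge\min\{1/2,\ k_t/(8\varepsilon t)\}$.

*Pure DP.* Now let $\lambda=\min\{1,\ \sqrt d/(64\ell\varepsilon)\}$, and suppose that $\alpha^2\le\lambda^2d/16$. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ means in $\{\pm\lambda\}^d$ at pairwise distance at least $\lambda\sqrt d$. The open balls $E_{\boldsymbol\mu}$ of radius $\lambda\sqrt d/2$ around them are disjoint. By Markov's inequality, $M\in E_{\boldsymbol\mu}$ with probability at least $3/4$ under $P_{\boldsymbol\mu}$.

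By Pinsker's inequality, samples from $P_{\boldsymbol\mu}$ and $P_{\mathbf 0}$ can be coupled so that rows differ independently, each with probability at most $\lambda\sqrt d$. By a Chernoff bound, with probability at least $3/4$, every block contains at most $r=2\ell\lambda\sqrt d+\ln(4t)$ differences. Lemma 4 and Proposition 2 now give $\frac12\le e^{2r\varepsilon}\,\mathbb P_{\mathbf 0}[M\in E_{\boldsymbol\mu}]$. Summing over the balls yields
$$\frac d8-\ln2\le2r\varepsilon\le\frac d{16}+2\ln(4t),$$
which contradicts $d\ge48\ln(4t)$. Hence $\alpha^2>\lambda^2d/16$. $\square$

### C.3 The Computational Lower Bound

**Proof of Theorem 4.** We may assume that $\gamma=20\eta$ with $\eta\le1/100$. Put
$$p_0=\min\{k_t/t,\ t^{-1/2}d^{-1/8}\},\qquad\alpha=d^{3/4-10\eta}p_0 .$$
Then $\alpha^2$ is the bound in the theorem. Suppose that a polynomial-time mechanism attains it. Since $\alpha^2\le d^{1/4}$, Lemma 5 provides $\widetilde M$ and $a\ge1/8$ for large $d$.

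*Parameters.* We will solve the problem of Assumption 2 on $2N\times d$ matrices, with
$$N=\lceil p_0^{-2}\rceil,\qquad K=\lceil d^{-\eta}\sqrt N\,\rceil,\qquad s=\lceil d^{1/2-2\eta}\rceil .$$
These parameters are admissible, since $p_0\ge1/t$ and $td^{1/4}\le N\le t^2$. Define
$$p=\frac K{2N}=\Theta(d^{-\eta}p_0),\qquad\theta=p\sqrt s=\Theta(d^{1/4-2\eta}p_0),\qquad\rho=\frac{t\alpha}N .$$
Using $tp_0^2\le d^{-1/4}$ in the second relation, we have
$$\frac\alpha{\sqrt d}+\frac1{\sqrt N}+\frac{\sqrt s}{t^2}=o(\theta),\qquad\frac{d^{2\eta}\rho}{\sqrt N}\le d^{1/2-8\eta}p_0^2=o(\theta^2). \tag{3}$$

*The test.* Split the input into halves $\mathbf Y,\mathbf Y'\in\{\pm1\}^{N\times d}$, with row means $\bar{\mathbf y}$ and $\bar{\mathbf y}'$. Let $I$ be a uniformly random sequence of $t$ distinct indices from $[N]$, and set
$$\mathbf U=\mathbb E\big[\widetilde M(\mathbf Y_I)\mid\mathbf Y\big],\qquad\mathbf R=\mathbf U-a\bar{\mathbf y}.$$
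Both $\mathbf U$ and $a$ are expectations of polynomially bounded variables that we can sample. For $a$, we use $d^{-1}\langle\widetilde M,\sum_i\mathbf y_i\rangle$ on fresh uniform inputs. Polynomially many calls to $\widetilde M$ therefore give an estimate $\widehat{\mathbf R}$ with $\|\widehat{\mathbf R}-\mathbf R\|\le\min\{\rho,\theta\}/d$, with probability $1-o(1)$. This estimate does not use $\mathbf Y'$. The test answers "planted" if
$$\|\widehat{\mathbf R}\|>d^{\eta}\rho\qquad\text{or}\qquad|\langle\widehat{\mathbf R},\bar{\mathbf y}'\rangle|>d^{2\eta}\rho/\sqrt N. \tag{4}$$

*Uniform input.* Let $f$ be the mean output of $\widetilde M$, averaged over the orderings of its $t$ rows. By Lemma 5, $f$ has mean zero, $\mathbb E\|f\|^2\le\alpha^2$, and $\psi(\mathbf y)=a\mathbf y/t$. Proposition 3 gives $\mathbb E\|\mathbf R\|^2\le\rho^2$, so the first condition in (4) has probability $o(1)$.

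Given $\widehat{\mathbf R}$, the product $\langle\widehat{\mathbf R},\bar{\mathbf y}'\rangle$ has mean zero and variance $\|\widehat{\mathbf R}\|^2/N$. When the first condition fails, Chebyshev's inequality bounds the probability of the second by $d^{-2\eta}$.

*Planted input.* Condition on the planted rows and on the planted columns $V$, and put $\mathbf v=\mathbf 1_V/\sqrt s$. Since $K\to\infty$, each half contains $(1+o(1))pN$ planted rows with probability $1-o(1)$, and we assume this. The halves are now independent. Both $\bar{\mathbf y}$ and $\bar{\mathbf y}'$ have mean $(1+o(1))\theta\mathbf v$ and covariance at most $\mathbf I/N$.

Let $\mathbf Y^0$ be the first half before planting. Then $\mathbf Y^0_I$ is uniform, and it differs from $\mathbf Y_I$ only at positions where $I$ selects a planted row. The probability that some block contains $r$ or more such positions is at most $t(2p\ell)^r$. Since $\ell\le2/p_0$, we have $2p\ell=O(d^{-\eta})$. As $t\le d^{O(1)}$, a constant $r$ makes this probability at most $t^{-2}$.

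Outside that event, Lemma 4 joins $\mathbf Y_I$ and $\mathbf Y_I^0$ by at most $2r$ neighboring steps. We always have $|\langle\widetilde M,\mathbf v\rangle|\le2\sqrt s$. Proposition 2, Lemma 5 and (3) therefore give
$$\mathbb E|\langle\mathbf U,\mathbf v\rangle|\le\mathbb E|\langle\widetilde M(\mathbf Y_I),\mathbf v\rangle|\le e^{2r\varepsilon}\Big(\frac\alpha{\sqrt d}+4r\delta\sqrt s\Big)+\frac{2\sqrt s}{t^2}=o(\theta).$$
On the other hand, $\langle\bar{\mathbf y},\mathbf v\rangle=(1+o(1))\theta$ with probability $1-o(1)$, and $a\ge1/8$. It follows that $\langle\widehat{\mathbf R},\mathbf v\rangle\le-\theta/10$ with probability $1-o(1)$.

Condition on such an $\widehat{\mathbf R}$. If $\|\widehat{\mathbf R}\|>d^\eta\rho$, the test answers correctly. Otherwise $\langle\widehat{\mathbf R},\bar{\mathbf y}'\rangle$ has mean at most $-\theta^2/11$ and standard deviation at most $d^\eta\rho/\sqrt N$. By (3) and Chebyshev's inequality, the second condition in (4) then holds with probability $1-o(1)$.

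The test thus runs in polynomial time and has error probability $o(1)$ in both cases, which contradicts Assumption 2. $\square$
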